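# A short proof of the wait region / buy region theorem for order books with stochastic liquidity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the depth of an order book is random, a buyer has to decide at every moment whether to trade or to wait. Fruth, Schöneborn, and Urusov studied this problem for a block-shaped book with deterministic resilience, whose inverse depth is a positive diffusion with finite first moments. Under a strict drift condition and two further integrability conditions, they proved that there is a unique optimal buying strategy and that one barrier separates a wait region from a buy region. We give a short, self-contained proof that covers discrete and continuous time together. The regions are read off from an increasing convex function of one variable: the minimal cost when the first trade must have at least a given size. The two further integrability conditions are not needed, and the barrier exists also under the non-strict drift condition.

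## 1 Introduction

A large purchase pushes the ask price up, and the order book takes time to recover. The buyer therefore weighs the number of shares still to be bought against the current price dislocation. One expects her to buy when the ratio of the two exceeds a barrier and to wait otherwise. This is called wait region / buy region (WR-BR) structure.

For random depth this expectation can be wrong, as Fruth, Schöneborn, and Urusov (2019), henceforth FSU, show by example. Their main theorem gives sufficient conditions for it to be right. Suppose that the inverse depth is a positive diffusion with finite first moments, that it satisfies a strict drift condition involving the resilience, and that two further integrability conditions hold. Then there is a unique optimal strategy, and WR-BR structure holds in discrete and in continuous time.

We prove this theorem by a shorter route. Consider an investor who must buy one share, starts without dislocation, and is required to buy at least the fraction $a$ immediately. Let $g(a)$ be her minimal expected cost. The function $g$ is increasing, and it is convex because the drift condition makes the cost convex in the strategy. Up to scaling, every state of the problem arises from such a forced first trade, and a further purchase is free of loss exactly when $g$ stays constant along it. An increasing convex function can be constant only on an initial interval. That interval is the buy region.

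This argument does not use optimal strategies. Their existence and uniqueness follow separately, from the inequality that also gives convexity. Neither part needs the two further integrability conditions.

The related literature on the model of Obizhaeva and Wang (2013) falls into two groups. The first treats deterministic depth. Fruth, Schöneborn, and Urusov (2014) establish WR-BR structure there. Bank and Fruth (2014, Propositions 3.2 and 3.3) give the change of variables that we use in Lemma 3.1, together with a criterion for convexity.

The second group treats random liquidity. Bank and Dolinsky (2019, Lemma 4.1) use the same variables to obtain convexity and lower semicontinuity of costs under a pathwise monotonicity condition. Ackermann, Kruse, and Urusov (2021, 2024) allow trading in both directions. The integration by parts in our Lemma 5.3 appears in Proposition 1.3 of their 2024 paper, and our variable $m$ below is a multiple of their "hidden deviation". Chevalier, Hafsi, Ly Vath, and Pulido (2025) obtain a connected free boundary in a different, regime-switching model, within a viscosity solution framework.

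Deriving the shape of trading regions from convexity and homogeneity is a classical idea in singular control; see Davis and Norman (1990) and Shreve and Soner (1994). It does not apply directly here, because the value function is not convex, even at the terminal time. Our contribution is to apply it to $g$.

Section 2 compares the present proof with that of FSU. Sections 3 and 4 set up the model and introduce $g$. The theorem is stated in Section 5 and applied in Section 6, and Section 7 concludes. Appendix A proves the results of Section 5.

## 2 Connection to previous work

The proof in FSU is the only earlier one known to us. Many results of that paper go back to the thesis Fruth (2011). We cite FSU by the numbering of the version dated December 8, 2017, and use none of its results without proof.

**Model.** The strategies, costs and regions are those of FSU. The process $\eta$ and the quadratic form (9) below come from their formula (14). The scaling and splitting identities in the proof of our Lemma 4.3 are their Lemmas 4.1 and A.1.

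**Topic 1: Existence and uniqueness.** FSU represent the expected cost of each strategy as a quadratic form and then apply a version of Komlós' theorem. We need only an inequality for the difference of two strategies, which Fatou's lemma gives without their integrability conditions. Minimising sequences are then Cauchy, as in the usual proof of the projection theorem in Hilbert space.

**Topic 2: WR-BR structure.** This is the main simplification. FSU proceed in four steps:

1. They show that WR-BR structure is equivalent to monotonicity of the optimal first trade (Proposition B.1).
2. In discrete time they exclude downward jumps of that trade, using continuity of the value function and two further Komlós limits (Propositions A.2 and 5.5).
3. They approximate continuous-time strategies by step functions (Lemma B.2).
4. They pass to the limit along a diagonal Komlós subsequence (Lemma B.3 and Proposition 5.6).

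All four steps are replaced by the elementary Lemma 4.3 and Proposition 5.5 below.

## 3 Model description

We work on a filtered space $(\Omega,\mathcal F,(\mathcal F_s)_{s\in[0,T]})$ with a probability measure $\mathbb P_{t,\kappa}$ for each initial time $t\in[0,T]$ and initial illiquidity $\kappa>0$. Indistinguishable processes are identified, and "increasing" means nondecreasing.

**Standing Assumption.**

(i) Under $\mathbb P_{t,\kappa}$, the inverse depth $K$ is continuous, adapted and strictly positive, has finite first moments, and solves
$$dK_s=\mu(s,K_s)\,ds+\sigma(s,K_s)\,dW_s,\qquad K_t=\kappa,$$
where $W$ is an $(\mathcal F_s)$-Brownian motion.

(ii) The resilience $\rho:[0,T]\to(0,\infty)$ is deterministic and integrable.

All arguments take place for a fixed pair $(t,\kappa)$, which we usually drop from the notation.

Let $F$ be a left-continuous function of finite variation on $[t,T]$, with an additional value $F_{T+}$. We write $\Delta F_s=F_{s+}-F_s$. By $dF$ we mean the measure on $[t,T]$ that gives mass $F_s-F_t$ to $[t,s)$ and has total mass $F_{T+}-F_t$.

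For $x\ge0$, the set $\mathcal A^{cts}_t(x)$ consists of the adapted, increasing, left-continuous processes $\Theta$ with $\Theta_t=0$ and $\Theta_{T+}=x$. Given a grid $0=t_0<\dots<t_N=T$, the subset $\mathcal A^{dis}_t(x)$ consists of those $\Theta$ for which $d\Theta$ is concentrated on the grid. We write $\mathcal A_t(x)$ for either set. Both are convex. A *trading time* is any point of $[0,T]$ in the first case and any grid point in the second.

A strategy $\Theta$ and an initial dislocation $\delta\ge0$ determine the dislocation process $D$ by
$$dD_s=-\rho_sD_s\,ds+K_s\,d\Theta_s,\qquad D_t=\delta .$$
The accumulated cost, the expected cost and the value function are
$$C_s(\delta,\Theta)=\int_{[t,s]}\Big(D_u+\frac{K_u}{2}\Delta\Theta_u\Big)d\Theta_u,\qquad J(\delta,\Theta)=\mathbb E[C_T(\delta,\Theta)],\qquad U(\delta,x)=\inf_{\Theta\in\mathcal A_t(x)}J(\delta,\Theta).$$
The process $C$ is nonnegative and increasing. Buying everything at time $T$ costs at most $\delta x+x^2\,\mathbb E[K_T]/2$, so $U$ is finite.

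Following Bank and Fruth (2014), set
$$r_s=\exp\Big(\int_t^s\rho_u\,du\Big),\qquad Y_s=r_sD_s,\qquad Z_s=\frac{1}{r_s^2K_s},$$
with $r_{T+}=r_T$.

**Lemma 3.1 (Change of variables).** *We have*
$$Y_t=\delta,\qquad dY=rK\,d\Theta,\qquad C_s(\delta,\Theta)=\frac12\int_{[t,s]}Z_u\,d(Y_u^2). \tag{1}$$

*Proof.* The formula for $dY$ is the product rule. Hence
$$d(Y^2)=(2Y+\Delta Y)\,dY=r^2K\,(2D+K\Delta\Theta)\,d\Theta .$$
Multiply by $Z/2$ and integrate. ∎

## 4 Definition of WR-BR structure

Buying $\xi$ shares at time $t$ costs $(\delta+\kappa\xi/2)\xi$ and moves the state from $(\delta,x)$ to $(\delta+\kappa\xi,x-\xi)$. We denote the resulting loss against the optimum by
$$L(\delta,x;\xi)=\Big(\delta+\frac\kappa2\xi\Big)\xi+U(\delta+\kappa\xi,x-\xi)-U(\delta,x),\qquad 0\le\xi\le x .$$

**Definition 4.1 (Buy and wait region).** The *inner buy region* is
$$Br_{t,\kappa}=\{y>0:\ L(1,y;\xi)=0\text{ for some }\xi\in(0,y)\}.$$
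Its closure is the *buy region*, and its complement in $[0,\infty)$ is the *wait region*.

**Definition 4.2 (WR-BR structure).** The value function has *WR-BR structure* if, for every trading time $t$ and every $\kappa>0$, there is a barrier $c(t,\kappa)\in[0,\infty]$ with $Br_{t,\kappa}=(c(t,\kappa),\infty)$. Here $(\infty,\infty)=\emptyset$.

For a trading time $t$ we define
$$g(a)=\inf\{J(0,\Theta):\ \Theta\in\mathcal A_t(1),\ \Delta\Theta_t\ge a\text{ a.s.}\},\qquad a\in[0,1]. \tag{2}$$

**Lemma 4.3 (Reduction to one variable).** *Let $t$ be a trading time. The function $g$ is finite and increasing. For $\delta\ge0$ and $x>0$, put $m=x+\delta/\kappa$ and $a=\delta/(\kappa m)$. Then*
$$L(\delta,x;\xi)=m^2\big[g(a+\xi/m)-g(a)\big],\qquad 0\le\xi\le x. \tag{3}$$

*Proof.* The strategies $\Theta\in\mathcal A_t(x)$ with $\Delta\Theta_t\ge\xi$ are exactly those of the form $\xi\mathbf 1_{(t,T+]}+\Theta'$ with $\Theta'\in\mathcal A_t(x-\xi)$. The processes $Y$ belonging to $(\delta,\Theta)$ and to $(\delta+\kappa\xi,\Theta')$ agree after time $t$. Since $Z_t=1/\kappa$, formula (1) shows that the two costs differ by
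$$\frac{(\delta+\kappa\xi)^2-\delta^2}{2\kappa}=\Big(\delta+\frac\kappa2\xi\Big)\xi. \tag{4}$$
Therefore
$$\inf\{J(\delta,\Theta):\ \Theta\in\mathcal A_t(x),\ \Delta\Theta_t\ge\xi\text{ a.s.}\}=\Big(\delta+\frac\kappa2\xi\Big)\xi+U(\delta+\kappa\xi,x-\xi). \tag{5}$$
In particular, $g(b)=\kappa b^2/2+U(\kappa b,1-b)<\infty$ for $b\in[0,1]$. Monotonicity of $g$ is clear from (2).

Multiplying $\delta$ and $\Theta$ by a positive constant multiplies the cost by its square, so $U$ is homogeneous of degree two. As $(\delta,x)=m(\kappa a,1-a)$, we get
$$U(\delta,x)+\frac{\delta^2}{2\kappa}=m^2g(a). \tag{6}$$
This holds for every state other than $(0,0)$. Passing to the state $(\delta+\kappa\xi,x-\xi)$ leaves $m$ unchanged and replaces $a$ by $a+\xi/m$. Subtracting the two instances of (6) and using (4) gives (3). ∎

## 5 The WR-BR theorem

Define
$$\eta_s=\frac{2\rho_s}{K_s}+\frac{\mu(s,K_s)}{K_s^2}-\frac{\sigma^2(s,K_s)}{K_s^3}. \tag{7}$$
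By Itô's formula,
$$dZ_s=-\frac{\eta_s}{r_s^2}\,ds+dM_s,\qquad\text{where}\quad dM_s=-\frac{\sigma(s,K_s)}{r_s^2K_s^2}\,dW_s, \tag{8}$$
and $M$ is a continuous local martingale.

**Assumption 5.1 (Drift condition).** For all $t\in[0,T]$ and $\kappa>0$, we have $\eta\ge0$ almost everywhere on $\Omega\times[t,T]$ with respect to $\mathbb P_{t,\kappa}\otimes ds$. We say that the assumption holds *strictly* if $\eta>0$ almost everywhere.

**Theorem 5.2 (WR-BR theorem).** *In the model of Section 3, the following statements hold in both continuous and discrete time.*

*(a) Under Assumption 5.1, the value function has WR-BR structure.*

*(b) If Assumption 5.1 holds strictly, then for all $t\in[0,T]$, $\kappa>0$, $\delta\ge0$ and $x\ge0$ there is a unique optimal strategy in $\mathcal A_t(x)$.*

The hypotheses of Theorem 5.2 in FSU include our Standing Assumption and the strict drift condition, which is part i) of their Assumption 5.1. Their theorem is therefore contained in the one above. We do not use their integrability conditions ii) and iii), uniqueness in law, or the Markov property.

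Part (b) is Proposition 5.4 and part (a) is Proposition 5.5. Both rest on Lemma 5.3, and neither depends on the other.

### 5.1 Existence of a unique optimal strategy

Under Assumption 5.1, we measure the difference $H$ of two processes $Y$ by
$$\|H\|^2=\mathbb E\Big[Z_TH_{T+}^2+\int_t^T\frac{\eta_s}{r_s^2}H_s^2\,ds\Big]. \tag{9}$$

**Lemma 5.3 (Convexity with a remainder).** *Let Assumption 5.1 hold and fix $\delta\ge0$. Let $\Theta^0,\Theta^1\in\mathcal A_t(x)$ have finite expected costs, and let $Y^0,Y^1$ be the associated processes. Then, for $\lambda\in(0,1)$ and $\Theta^\lambda=(1-\lambda)\Theta^0+\lambda\Theta^1$,*
$$J(\delta,\Theta^\lambda)+\frac{\lambda(1-\lambda)}2\,\|Y^1-Y^0\|^2\le(1-\lambda)J(\delta,\Theta^0)+\lambda J(\delta,\Theta^1).$$

At $\lambda=1/2$ this forces any two nearly optimal strategies to be close, which leads to the next result.

**Proposition 5.4 (Existence and uniqueness).** *If Assumption 5.1 holds strictly, then for all $\delta,x\ge0$ exactly one $\Theta^*\in\mathcal A_t(x)$ satisfies $J(\delta,\Theta^*)=U(\delta,x)$.*

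### 5.2 Wait and buy region structure

By (3), a purchase is free of loss exactly when $g$ is constant along it. Lemma 5.3 makes $g$ convex, so the barrier is determined by the single number
$$a^*=\sup\{a\in[0,1]:\ g(a)=g(0)\}.$$

**Proposition 5.5 (The barrier).** *Let Assumption 5.1 hold and let $t$ be a trading time. Then $Br_{t,\kappa}=(c(t,\kappa),\infty)$, where*
$$c(t,\kappa)=\frac{1-a^*}{\kappa a^*}\qquad(\text{and } c(t,\kappa)=\infty\text{ if }a^*=0).$$

The next statement is not needed for the theorem. It recovers the rule of trading up to the barrier from Proposition B.1 of FSU.

**Corollary 5.6 (The first trade).** *Let Assumption 5.1 hold strictly and let $t$ be a trading time. The optimal strategy for $(\delta,x)$ satisfies*
$$\operatorname{ess\,inf}\Delta\Theta^*_t=\Big(a^*x-(1-a^*)\frac\delta\kappa\Big)^+ .$$
*If $c=c(t,\kappa)$ is finite, the right-hand side equals $(x-c\delta)^+/(1+\kappa c)$.*

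If $\mathcal F_{t+}$ is trivial under $\mathbb P_{t,\kappa}$, the first trade is deterministic and the corollary gives its size.

## 6 Example models with WR-BR structure

For a diffusion that satisfies the Standing Assumption, it remains only to check the sign of (7). Both examples below have constant resilience $\bar\rho>0$.

**Proposition 6.1 (GBM case).** *Let $dK_s=\bar\mu K_s\,ds+\bar\sigma K_s\,dW_s$ with $2\bar\rho+\bar\mu\ge\bar\sigma^2$. Then WR-BR structure holds. If the inequality is strict, there is a unique optimal strategy.*

*Proof.* The process is strictly positive with finite first moments, and $\eta=(2\bar\rho+\bar\mu-\bar\sigma^2)/K$. Apply Theorem 5.2. ∎

**Proposition 6.2 (CIR case).** *Let $dK_s=\bar\mu(\bar K-K_s)\,ds+\bar\sigma\sqrt{K_s}\,dW_s$ with $\bar\mu,\bar K,\bar\sigma>0$ and*
$$2\bar\rho\ge\bar\mu\ge\bar\sigma^2/\bar K .$$
*Then WR-BR structure holds. If at least one of the two inequalities is strict, there is a unique optimal strategy.*

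*Proof.* Feller's condition $2\bar\mu\bar K\ge\bar\sigma^2$ holds, so $K$ is strictly positive. Its first moments are finite, and
$$\eta=\frac{2\bar\rho-\bar\mu}{K}+\frac{\bar\mu\bar K-\bar\sigma^2}{K^2}.$$
Apply Theorem 5.2. ∎

Proposition 6.3 of FSU requires $2\bar\rho\ge\bar\mu>2\bar\sigma^2/\bar K$ in order to verify the integrability conditions. The parameters $\bar\rho=5$, $\bar K=1$, $\bar\sigma^2=2$, $\bar\mu=3$ of one of their numerical illustrations lie outside that range, but they are covered by Proposition 6.2.

## 7 Concluding discussions

### Summary

In the model of Section 3, the condition $\eta\ge0$ makes the cost of a forced first trade convex in its size, and this yields WR-BR structure. When $\eta>0$, the remainder in the convexity inequality yields a unique optimal strategy.

### Follow-up questions

FSU ask whether their assumption can be relaxed. Theorem 5.2 removes its parts ii) and iii) and, for the structure of the regions, the strictness in part i). It does not go beyond convex costs, and their discrete-time counterexamples show that the drift condition cannot simply be dropped.

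Lemma 4.3, however, needs no sign condition on $\eta$. It would therefore suffice to find weaker conditions under which $g$ has no flat piece other than one starting at $0$. We leave this open.

## A Proof of the WR-BR theorem

**Proof of Lemma 5.3.** Put $H=Y^1-Y^0$ and $\ell=\lambda(1-\lambda)/2$. By (1), the process belonging to $\Theta^\lambda$ is $Y^\lambda=(1-\lambda)Y^0+\lambda Y^1$. Hence
$$(1-\lambda)(Y^0)^2+\lambda(Y^1)^2=(Y^\lambda)^2+2\ell H^2. \tag{10}$$
The process $H^2$ is adapted, left-continuous and of finite variation, with $H_t=0$. Since $Z$ is continuous, integration by parts and (8) give
$$\int_{[t,s]}Z_u\,d(H_u^2)=Z_sH_{s+}^2+\int_t^s\frac{\eta_u}{r_u^2}H_u^2\,du-\int_t^sH_u^2\,dM_u .$$
Write $C^i=C(\delta,\Theta^i)$ and $N_s=\ell\int_t^sH_u^2\,dM_u$. Integrating $Z/2$ with respect to both sides of (10) and using (1), we obtain
$$(1-\lambda)C^0_s+\lambda C^1_s+N_s=C^\lambda_s+\ell\Big(Z_sH_{s+}^2+\int_t^s\frac{\eta_u}{r_u^2}H_u^2\,du\Big). \tag{11}$$
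The right-hand side is nonnegative. Thus the continuous local martingale $N$, which starts at $0$, is bounded below by the integrable random variable $-C^0_T-C^1_T$. Fatou's lemma along a localising sequence gives $\mathbb E[N_T]\le0$. Taking expectations in (11) at $s=T$ proves the claim. ∎

**Proof of Proposition 5.4.** Let $\Theta,\Theta'\in\mathcal A_t(x)$ have finite expected costs. Their average costs at least $U(\delta,x)$, so Lemma 5.3 with $\lambda=1/2$ gives
$$\|Y-Y'\|^2\le4\big(J(\delta,\Theta)+J(\delta,\Theta')-2U(\delta,x)\big). \tag{12}$$
Because $\eta>0$ and $Z_T>0$, the expression (9) defines the $L^2$ norm of a measure on $\Omega\times([t,T]\cup\{T+\})$. This measure has the same null sets as the product of $\mathbb P$ with Lebesgue measure plus a unit mass at $T+$.

*Uniqueness.* If $\Theta$ and $\Theta'$ are optimal, (12) shows that almost surely $Y=Y'$ at almost every time and at $T+$. By left-continuity they are indistinguishable. So are $\Theta$ and $\Theta'$, since $d\Theta=dY/(rK)$.

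*Existence.* Let $(\Theta^n)$ be a minimising sequence with finite expected costs. By (12), $(Y^n-Y^1)$ is a Cauchy sequence in $L^2$. After passing to a subsequence, almost surely $Y^n_s$ converges for almost every $s$ and for $s=T+$. Define
$$Y_t=\delta,\qquad Y_s=\sup_{t\le u<s}\ \liminf_nY^n_u\quad(t<s\le T),\qquad Y_{T+}=\liminf_nY^n_{T+}.$$
This process is adapted, increasing and left-continuous. It is finite because $Y^n\le\delta+x\max_{[t,T]}rK$. Each of its paths differs from the increasing function $\liminf_nY^n$ at no more than countably many times.

Hence, almost surely, $Y^n\to Y$ on a dense subset of $[t,T]$ containing $t$, and at $T+$. On this event, every continuous function $f$ on $[t,T]$ satisfies
$$\int_{[t,T]}f\,dY^n\to\int_{[t,T]}f\,dY,\qquad\int_{[t,T]}f\,d\big((Y^n)^2\big)\to\int_{[t,T]}f\,d(Y^2). \tag{13}$$
This is the Helly–Bray theorem: approximate $f$ uniformly by step functions whose break points lie in the dense set.

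Define $\Theta^*$ by $\Theta^*_t=0$ and $d\Theta^*=dY/(rK)$. It is adapted, increasing and left-continuous, and $Y$ is its associated process. The first limit in (13), with $f=1/(rK)$, gives $\Theta^*_{T+}=x$. In discrete time, taking for $f$ the distance to the grid shows that $d\Theta^*$ is concentrated on the grid. Thus $\Theta^*\in\mathcal A_t(x)$.

The second limit in (13), with $f=Z/2$, gives $C_T(\delta,\Theta^n)\to C_T(\delta,\Theta^*)$ almost surely. By Fatou's lemma, $J(\delta,\Theta^*)\le U(\delta,x)$. ∎

**Proof of Proposition 5.5.** If $\Theta^0$ and $\Theta^1$ satisfy the constraint in (2) for $a_0$ and $a_1$, then $\Theta^\lambda$ satisfies it for $(1-\lambda)a_0+\lambda a_1$. So $g$ is convex by Lemma 5.3. For $0\le a<b\le1$ it follows that
$$b<a^*\quad\Longrightarrow\quad g(a)=g(b)\quad\Longrightarrow\quad b\le a^*. \tag{14}$$
The first implication holds because $g$ is increasing. For the second, convexity gives
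$$g(b)=g(a)\le\Big(1-\frac ab\Big)g(0)+\frac ab\,g(b),$$
so $g(b)\le g(0)$ and hence $g(b)=g(0)$.

Now let $y>0$ and apply (3) to the state $(1,y)$, for which $a=1/(1+\kappa y)$. As $\xi$ ranges over $(0,y)$, the point $a+\xi/m$ ranges over $(a,1)$. Therefore
$$y\in Br_{t,\kappa}\iff g(b)=g(a)\text{ for some }b\in(a,1)\iff a<a^*\iff y>\frac{1-a^*}{\kappa a^*},$$
where the middle equivalence is (14). ∎

This completes the proof of Theorem 5.2.

**Proof of Corollary 5.6.** The case $x=0$ is trivial, so let $x>0$ and $\xi\in[0,x]$. The infimum in (5) is attained, by Proposition 5.4 applied to the state $(\delta+\kappa\xi,x-\xi)$. By uniqueness, $\Delta\Theta^*_t\ge\xi$ holds almost surely if and only if this infimum equals $U(\delta,x)$, that is, if and only if $L(\delta,x;\xi)=0$. By (3) and (14), the supremum of such $\xi$ is
$$m(a^*-a)^+=\Big(a^*x-(1-a^*)\frac\delta\kappa\Big)^+ .$$
For finite $c$, substitute $a^*=1/(1+\kappa c)$. ∎
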